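# A short derivation of the smoother expansion for penalized spline additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aerts, Claeskens and Wand (2002) expanded the smoother matrix of a penalized spline additive model for a fixed design and small smoothing parameters. Their derivation uses partitioned matrix inversion and induction on the number of covariates. We replace it by a few lines of matrix multiplication, starting from the orthogonality of regression residuals. The argument gives the remainder exactly and bounds it relative to the first-order term. It applies to any design of full column rank and, more generally, to any fixed symmetric weight matrix for which the inverses in the statement exist. Risk and degrees of freedom approximations follow as consequences.

*Keywords:* Asymptotic approximation; Degrees of freedom; Hat matrix; Partial regression; Penalized splines

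## 1. Introduction

Penalized splines are a standard means of fitting additive and generalized additive models (Marx and Eilers, 1998). All components are estimated in one ridge-type regression, so the smoother matrix is available in closed form. The smoothing parameters, however, sit inside a matrix inverse, which obscures their separate effects on the fit.

For one covariate, Wand (1999) dealt with this by expanding the smoother about the unpenalized fit. Aerts, Claeskens and Wand (2002), hereafter ACW, obtained the expansion for any number of covariates. It is their Result 2, and their risk and degrees of freedom approximations rest on it. Its coefficients are built from the part of each spline basis that the other covariates leave unexplained. ACW first establish a recursion for the smoother by partitioned inversion. They then add one covariate at a time, starting from Wand's result, and at each stage expand an inverse and regroup the terms. We know of no other published proof. Large-sample results with a growing number of knots (Claeskens et al., 2009; Yoshida and Naito, 2012) address a different question.

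Standard tools suggest a second route. One can differentiate the inverse with respect to the smoothing parameters, as is routine in smoothing parameter estimation (e.g. Wood, 2004). It then remains to identify the derivatives with the coefficients of ACW, through the blocks of the inverse Gram matrix, and to estimate the remainder.

The derivation given here needs no recursion, induction, differentiation, series or block inversion. We observe that the first-order term *is the penalty*, written as a quadratic form in the fitted values. Multiplying this identity on both sides gives the expansion together with its exact remainder.

The ingredients are classical. The orthogonality we use is the one behind the partial regression theorem of Frisch and Waugh (1933) and Lovell (1963); see in particular the second proof of Theorem 7.1 in Ding (2024). The multiplication step is the usual identity for a difference of inverses. Writing a penalty in terms of fitted values is familiar from smoothing splines, where it gives the Reinsch form $(I+\alpha K)^{-1}$ of the smoother (Reinsch, 1967; Green and Silverman, 1994). Other exact forms for several penalties use Woodbury's identity (van de Wiel et al., 2021) or an eigendecomposition for each ratio of smoothing parameters (Zhu et al., 2026). Our contribution is to recognize the coefficients of ACW as Reinsch-type penalty matrices, and the short proof that results.

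Section 2 states the expansion for ordinary additive models and applies it to risk and degrees of freedom. Section 3 allows for weights. Derivations are in the Appendix; the whole proof of the expansion is Section A.1.

## 2. Additive models

Consider the model

$$
Y=f+\varepsilon,\qquad f=f_1+\cdots+f_d,\qquad E(\varepsilon)=0,\qquad \operatorname{cov}(\varepsilon)=\sigma^2I,
$$

where $f_j$ holds the values of the $j$th component at the $n$ design points. Let $X_j$ be an $n\times m_j$ basis matrix for that component, $D_j$ a symmetric positive semidefinite penalty matrix and $\alpha_j\ge0$ a smoothing parameter. In ACW, $X_j$ is the centred truncated polynomial basis of degree $p_j$ with $K_j$ knots, $m_j=p_j+K_j$, and $D_j$ is diagonal with $p_j$ zeros followed by $K_j$ ones. We shall not need this special form.

Put $m=\sum_jm_j$ and

$$
X=[X_1\cdots X_d],\qquad A=\operatorname*{blockdiag}_{1\le j\le d}(\alpha_jD_j).
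$$

Throughout this section $X$ has full column rank, as is required for the unpenalized fit to be given by an inverse. The estimate is $\hat f=GY$. The penalized and unpenalized smoothers are

$$
G=X(X^TX+A)^{-1}X^T,\qquad G_0=X(X^TX)^{-1}X^T.
$$

Write $X_{[-j]}$ for $X$ without its $j$th block, and $S_{0,[-j]}$ for the orthogonal projection onto the columns of $X_{[-j]}$, taken to be zero if $d=1$. Define

$$
\tilde X_j=(I-S_{0,[-j]})X_j,\qquad
\tilde B_j=\tilde X_j(\tilde X_j^T\tilde X_j)^{-1}D_j(\tilde X_j^T\tilde X_j)^{-1}\tilde X_j^T,\qquad
\tilde B=\sum_{j=1}^d\alpha_j\tilde B_j .
$$

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $P\preceq Q$ means that $Q-P$ is positive semidefinite. Order symbols refer to $\alpha=(\alpha_1,\dots,\alpha_d)^T\to0$ with all else fixed.

**Result 1.** *Let $X$ have full column rank. For all $\alpha_1,\dots,\alpha_d\ge0$,*

$$
G=G_0-\tilde B+R,\qquad\text{where}\quad R=\tilde BG\tilde B\quad\text{and}\quad 0\preceq R\preceq\|\tilde B\|\,\tilde B. \tag{1}
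$$

*In particular, as $\alpha\to0$,*

$$
G=G_0-\sum_{j=1}^d\alpha_j\tilde B_j+o\Big(\sum_{j=1}^d\alpha_j\tilde B_j\Big). \tag{2}
$$

Expansion (2) is Result 2 of ACW. No relation between the rates of the $\alpha_j$ is assumed, and some of them may be zero. The derivation rests on the identity $X^T\tilde BX=A$. It says that the penalty $\beta^TA\beta$ equals $g^T\tilde Bg$ for the fitted vector $g=X\beta$. It also leads to the Reinsch-type formula $G=(I+\tilde B)^{-1}G_0$.

ACW do not define the matrix $o(\cdot)$ in (2). By (1), it holds in norm, since $\|R\|\le\|\tilde B\|^2$. It also holds in the stronger sense that $u^TRu\le\|\tilde B\|\,u^T\tilde Bu$ for every vector $u$.

It cannot be read as a ratio of individual off-diagonal entries. For example, take one linear spline with design points $0,1,2,3$ and knots $1,2$. The last two columns of $X(X^TX)^{-1}$ are $z_1=(1,-2,1,0)^T$ and $z_2=(0,1,-2,1)^T$, so that $\tilde B=\alpha(z_1z_1^T+z_2z_2^T)$. The $(1,4)$ entry of $\tilde B$ is zero, while that of $R=\tilde B^2+O(\alpha^3)$ is $-4\alpha^2+O(\alpha^3)$.

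### 2.1. The risk

Let $\mathrm{MASE}(\hat f)=n^{-1}E\|\hat f-f\|^2$. The approximation in Result 3 of ACW can be written as

$$
n\,\mathrm{AMASE}(\hat f)=\sigma^2\{m-2\operatorname{tr}(\tilde B)+\operatorname{tr}(\tilde B^2)\}+\|\tilde Bf\|^2 .
$$

Knowing the remainder in (1), we can say how accurate it is.

**Result 2.** *Let $X$ have full column rank. As $\alpha\to0$,*

$$
n\,\mathrm{MASE}(\hat f)=n\,\mathrm{AMASE}(\hat f)+\|(I-G_0)f\|^2+2\sigma^2\operatorname{tr}(\tilde B^2)+O(\|\alpha\|^3).
$$

The second term on the right does not depend on $\alpha$, and vanishes when $f$ lies in the spline space. For such $f$, AMASE is the exact risk of the linearized smoother $G_0-\tilde B$, and it agrees with MASE to first order. For agreement to second order, the coefficient of $\sigma^2\operatorname{tr}(\tilde B^2)$ must be 3 rather than 1.

### 2.2. The degrees of freedom

The $j$th component has $\operatorname{tr}(G_j)$ degrees of freedom, where

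$$
G_j=[0\cdots0\;X_j\;0\cdots0](X^TX+A)^{-1}X^T.
$$

A common substitute is the trace of the one-covariate smoother $S_j=X_j(X_j^TX_j+\alpha_jD_j)^{-1}X_j^T$. Let $S_{j0}$ be its value at $\alpha_j=0$, and put $B_j=X_j(X_j^TX_j)^{-1}D_j(X_j^TX_j)^{-1}X_j^T$.

**Result 3.** *Let $X$ have full column rank and $d\ge2$. Then $\operatorname{tr}(G_j)=m_j-\alpha_j\operatorname{tr}(\tilde B_jG)$ and, as $\alpha\to0$,*

$$
\frac{\operatorname{tr}(G_j)}{\operatorname{tr}(S_j)}-1=-\frac{\alpha_jc_j}{m_j-\alpha_j\operatorname{tr}(B_j)}\{1+O(\|\alpha\|)\},
$$

*where*

$$
c_j=\operatorname{tr}(\tilde B_j)-\operatorname{tr}(B_j)=\operatorname{tr}\big[X_{[-j]}\{X_{[-j]}^T(I-S_{j0})X_{[-j]}\}^{-1}X_{[-j]}^TB_j\big].
$$

This is Result 4 of ACW, with a rate for the error and a shorter expression for the constant.

## 3. Extensions

### 3.1. Weighted fits

ACW derive their expansion with a symmetric weight matrix $W$ that is positive definite or a projection. Symmetry is in fact enough. For fixed symmetric $W$, put $M=X^TWX$ and redefine

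$$
G=X(M+A)^{-1}X^T,\qquad G_0=XM^{-1}X^T,\qquad S_{0,[-j]}=X_{[-j]}(X_{[-j]}^TWX_{[-j]})^{-1}X_{[-j]}^T,
$$

$$
\tilde X_j=(I-S_{0,[-j]}W)X_j,\qquad V_j=\tilde X_j^TW\tilde X_j,\qquad \tilde B_j=\tilde X_jV_j^{-1}D_jV_j^{-1}\tilde X_j^T.
$$

Again $\tilde B=\sum_j\alpha_j\tilde B_j$, a positive semidefinite matrix. The derivation below shows that $V_j=X_j^TW\tilde X_j$, which is the form used by ACW.

**Result 4.** *Let $W$ be symmetric, let all $\alpha_j\ge0$, and suppose that the inverses in the two preceding displays exist. Then*

$$
G=G_0-\tilde B+R,\qquad R=\tilde BWGW\tilde B, \tag{3}
$$

*and*

$$
-\delta\tilde B\preceq R\preceq\delta\tilde B,\qquad\text{where}\quad\delta=\|WGW\|\,\|\tilde B\|=O(\|\alpha\|). \tag{4}
$$

*Hence (2) holds, both in norm and for quadratic forms.*

If $W$ is positive semidefinite, it suffices that $M$ be invertible. Indeed, $M$ is then positive definite. So are $M+A$, the principal submatrices of $M$, and each $V_j$, the last because $\tilde X_j=XC$ for a matrix $C$ containing an identity block.

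### 3.2. Semiparametric and generalized models

The other settings of ACW correspond to choices of $W$. For the nonparametric part of a semiparametric model, $W$ is the projection orthogonal to the parametric design $X_{\rm parm}$. For a generalized additive model, it is the information matrix $F$ for the linear predictor. When both features are present,

$$
W=F-FX_{\rm parm}(X_{\rm parm}^TFX_{\rm parm})^{-1}X_{\rm parm}^TF .
$$

This matrix is singular and in general not a projection, but Result 4 applies to it. Result 4 also covers estimating equations with a symmetric derivative matrix. As in ACW, the weights are held fixed when $\alpha$ varies.

Under the conditions of Result 4, let $\eta$ lie in the column space of $X$, and let $\Sigma$ be the covariance matrix of the score vector. The risk criterion of ACW, multiplied by $n$, satisfies

$$
\begin{aligned}
\operatorname{tr}(G\Sigma G)+\|(GW-I)\eta\|^2
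={}&\operatorname{tr}(G_0\Sigma G_0)-2\operatorname{tr}(\tilde B\Sigma G_0)+\operatorname{tr}(\tilde B\Sigma\tilde B)+\|\tilde BW\eta\|^2\\
&+2\operatorname{tr}(\tilde BW\tilde B\Sigma G_0)+O(\|\alpha\|^3).
\end{aligned}\tag{5}
$$

The first four terms on the right are $n$ times the AMASE of their Result 5. For positive semidefinite $W$ with $M$ invertible, Section A.3 gives the weighted form of our Result 3, which is their Eq. (14).

## 4. Discussion

The matrices $\tilde B_j$ were introduced as coefficients in an asymptotic expansion. They are also the original penalties expressed in terms of fitted values. This can be checked for each $j$ separately, which is why no induction on the number of covariates is needed.

The bound in (1) contains no unspecified constant. It can therefore be used when the sample size or the knots change. For any full-rank design, the error of the linearized smoother, relative to the correction $\tilde B$, is at most $\|\tilde B\|$.

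## Appendix A

We work with the weighted definitions of Section 3.1; Section 2 is the case $W=I$. Let $E_j$ be the $j$th block of columns of the $m\times m$ identity matrix, so that $XE_j=X_j$ and $A=\sum_j\alpha_jE_jD_jE_j^T$.

### A.1. Derivation of Results 1 and 4

The definition of $\tilde X_j$ gives $X_{[-j]}^TW\tilde X_j=0$. The columns of $X_j-\tilde X_j$ are combinations of those of $X_{[-j]}$, so also $X_j^TW\tilde X_j=V_j$. Together these say that $X^TW\tilde X_j=E_jV_j$. Hence

$$
X^TW\tilde B_jWX=E_jD_jE_j^T,\qquad\text{and so}\qquad X^TW\tilde BWX=A. \tag{6}
$$

Write $A=(M+A)-M$ in the last equation, and multiply by $XM^{-1}$ on the left and $(M+A)^{-1}X^T$ on the right. This gives $G_0W\tilde BWG=G_0-G$. Now $G_0WX=X$, and the columns of $\tilde B$ are combinations of those of $X$, so $G_0W\tilde B=\tilde B$. Therefore

$$
G=G_0-\tilde BWG. \tag{7}
$$

Transposing gives $\tilde BWG_0=\tilde B$ and $G=G_0-GW\tilde B$. Substituting the latter in the right-hand side of (7),

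$$
G=G_0-\tilde B+\tilde BWGW\tilde B,
$$

which is (3).

Since $\tilde B\succeq0$, every vector $u$ satisfies

$$
|u^TRu|\le\|WGW\|\,\|\tilde Bu\|^2\le\delta\,u^T\tilde Bu .
$$

As $\alpha\to0$ we have $G\to G_0$ and $\tilde B=O(\|\alpha\|)$, so $\delta=O(\|\alpha\|)$. This proves Result 4.

For $W=I$, the inequality $M+A\succeq M$ gives $0\preceq G\preceq G_0\preceq I$. Thus $R\succeq0$ and $\delta\le\|\tilde B\|$, which proves Result 1. $\square$

### A.2. Derivation of (5) and Result 2

Replacing $G$ by $G_0+O(\|\alpha\|)$ in the remainder of (3) gives

$$
G=G_0-\tilde B+\tilde BW\tilde B+O(\|\alpha\|^3).
$$

Since $G_0W\eta=\eta$, it follows that $(GW-I)\eta=-\tilde BW\eta+O(\|\alpha\|^2)$. Inserting these two expressions in the left-hand side of (5) proves that formula.

For $W=I$, we have $G(I-G_0)=0$. So $(G-I)f$ is the sum of the orthogonal vectors $(G-I)G_0f$ and $-(I-G_0)f$, and

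$$
n\,\mathrm{MASE}(\hat f)=\sigma^2\operatorname{tr}(G^2)+\|(G-I)G_0f\|^2+\|(I-G_0)f\|^2.
$$

Result 2 now follows from (5) with $\Sigma=\sigma^2I$ and $\eta=G_0f$, using $\tilde BG_0=\tilde B$ and $\operatorname{tr}(G_0)=m$. $\square$

### A.3. Derivation of Result 3

Let $W\succeq0$ and let $M$ be invertible. Put $M_j=X_j^TWX_j$ and $G_j=X_jE_j^T(M+A)^{-1}X^T$. Define $S_j$, $S_{j0}$ and $B_j$ as in Section 2.2, with $M_j$ in place of $X_j^TX_j$. By (6),

$$
\begin{aligned}
\operatorname{tr}(G_jW)&=\operatorname{tr}\{E_j^T(M+A)^{-1}ME_j\}
=m_j-\alpha_j\operatorname{tr}\{(M+A)^{-1}E_jD_jE_j^T\}\\
&=m_j-\alpha_j\operatorname{tr}(\tilde B_jWGW).
\end{aligned}\tag{8}
$$

The same formula for the one-covariate model reads $\operatorname{tr}(S_jW)=m_j-\alpha_j\operatorname{tr}(B_jWS_jW)$. Use $G=G_0+O(\|\alpha\|)$ and $\tilde B_jWG_0=\tilde B_j$, and their one-covariate versions. This gives $\operatorname{tr}(S_jW)=m_j-\alpha_j\operatorname{tr}(B_jW)+O(\alpha_j^2)$ and

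$$
\operatorname{tr}(S_jW)-\operatorname{tr}(G_jW)=\alpha_j\{c_j+O(\|\alpha\|)\}, \tag{9}
$$

where $c_j=\operatorname{tr}(\tilde B_jW)-\operatorname{tr}(B_jW)=\operatorname{tr}\{D_j(V_j^{-1}-M_j^{-1})\}$.

To put $c_j$ in the form used by ACW, let $N=X_{[-j]}^TWX_j$ and $T=X_{[-j]}^TW(I-S_{j0}W)X_{[-j]}$. The matrices $V_j$ and $T$ are the two Schur complements in $M$, and are positive definite. Woodbury's identity gives $V_j^{-1}-M_j^{-1}=M_j^{-1}N^TT^{-1}NM_j^{-1}$, whence

$$
c_j=\operatorname{tr}\big(X_{[-j]}T^{-1}X_{[-j]}^TWB_jW\big).
$$

If $c_j\ne0$, dividing (9) by $\operatorname{tr}(S_jW)$ yields

$$
\frac{\operatorname{tr}(G_jW)}{\operatorname{tr}(S_jW)}-1=-\frac{\alpha_jc_j}{m_j-\alpha_j\operatorname{tr}(B_jW)}\{1+O(\|\alpha\|)\}. \tag{10}
$$

If $c_j=0$, we show that the left-hand side of (10) is zero. Since $T$ is positive definite and $B_j\succeq0$, we have $X_{[-j]}^TWB_j=0$. So the first equation of (6), and hence (8), holds with $B_j$ in place of $\tilde B_j$. Eq. (7) for the one-covariate model gives $S_jWB_j=B_j-\alpha_jB_jWS_jWB_j$, so that $X_{[-j]}^TWS_jWB_j=0$ too. It follows, block by block, that

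$$
(M+A)E_j(M_j+\alpha_jD_j)^{-1}X_j^TWB_j=X^TWB_j .
$$

Multiplying by $X(M+A)^{-1}$ gives $S_jWB_j=GWB_j$. By (8), $\operatorname{tr}(G_jW)=\operatorname{tr}(S_jW)$, so (10) holds in this case as well. $\square$
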